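\documentclass[10pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{proposition}{{\bf Proposition}}
\newtheorem{lemma}{{\bf Lemma}}
\newtheorem{definition}{{\bf Definition}}
\newtheorem{remark}{{\bf Remark}}
\def\B{{\bf B}}\def\G{{\bf G}}\def\bH{{\bf H}}\def\bS{{\bf S}}
\def\x{{\bf x}}\def\y{{\bf y}}\def\w{{\bf w}}\def\e{{\bf e}}\def\g{{\bf g}}
\def\bb{{\bf b}}\def\bu{{\bf u}}\def\bv{{\bf v}}
\def\R{{\mathbb R}}\def\E{{\mathbb E}}\def\bP{{\mathbb P}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}

\title{Optimal Error Bounds for Signal Recovery\\ from Unlabeled Ordered Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how accurately a $k$-dim signal can be recovered from $m$ out of $n$ noisy Gaussian measurements that keep their order but lose their indices. The signal, the deleted positions, and the noise may all be adversarial. Haghighatshoar and Caire bounded the error of least squares for this problem. Their bound is informative only when a small fraction of the samples is deleted, and it does not vanish with the noise. We remove both limitations. For the signal, we prove an error bound that is linear in the noise for all $n>m\ge 2k$. The best possible noise amplification is $(\Theta(n/m))^{2m/(m-2k+1)}$. For the joint error in the signal and the labels, which is the loss in their theorem, we find the minimax rate up to constant factors. This result covers every signal-to-noise ratio $\mathsf{snr}\ge1$ and, for $k\ge2$, the whole range of dimensions with bounded amplification. Least squares attains the rate. At a fixed deletion fraction and small $k/n$, the joint relative error decays as $\mathsf{snr}^{-1/10}$ before it levels off at order $\sqrt{k/n}$, while the signal error decays as $\mathsf{snr}^{-1/2}$ throughout.
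\end{abstract}

\begin{IEEEkeywords}
Unlabeled sensing, deletions, stable recovery, minimax error, second moment method.
\end{IEEEkeywords}

\section{Introduction}
In linear regression, a signal $\y\in\R^k$ is observed through a known matrix, and the worst-case effect of noise is governed by the smallest singular value of that matrix. Much less is understood when the receiver cannot tell which row produced which observation. The model is then
\begin{align}\label{model}
\x=\bS\B\y+\w,
\end{align}
where $\B$ is a known $n\times k$ matrix, $\w$ is noise, and the unknown matrix $\bS$ picks $m$ of the $n$ entries of $\B\y$. We consider selections that keep these entries in order, as a deletion channel does. Haghighatshoar and Caire \cite{HC} call this \textit{Unlabeled Ordered Sampling} (UOS).

The main theorem of \cite{HC} bounds the error of the least-squares estimate $\widehat\bH$ of $\bH=\y^{\sf T}\otimes\bS$ under a relaxed \textit{Restricted Isometry Property} (RIP). Put $\kappa=k/n$, $\theta=(n-m)/n$, and $h(a)=a\log(e/a)$. Suppose that the \textit{Signal-to-Noise Ratio} (SNR) is at least $s\ge1$. For Gaussian $\B$ and small $\kappa,\theta$, Theorem 1 and Proposition 2 of \cite{HC} give
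\begin{align}\label{old}
\|\widehat\bH-\bH\|_{\sf F}^2\le C\big(\kappa+h(\theta)+1/s\big)\|\bH\|_{\sf F}^2 .
\end{align}
The term $\kappa+h(\theta)$ is the precision at which the relaxed RIP is established. It persists without noise, and it passes into the resulting bound on $\|\widehat\y-\y\|$.

Uniqueness is known under much weaker conditions. In \cite{UHV}, it was proved that $m\ge2k$ noiseless samples determine every signal, even if their order is lost. For a generic signal, $k+1$ samples suffice \cite{TP}. Local stability under noise was obtained in \cite{UHV,PT}, and the frames that allow stable recovery from erasures at unknown locations were characterized in \cite{HLS}. These results do not determine how the stability constant depends on $n,m,k$. Quantitative thresholds are available for the different model of an unknown permutation with random noise \cite{PWC,HSS,LWX,GWX}.

Two other lines of work are close to ours. When the erased positions are known, the conditioning of the surviving rows was studied in \cite{FM}. In that setting, Gaussian matrices tolerate any fixed erasure fraction if $m\ge(1+\epsilon)k$ \cite{Wang}. Over large finite fields, and without additive noise, linear codes correct deletions at unknown positions up to the half-Singleton bound $m\approx2k$ \cite{CGHL}. To our knowledge, \eqref{old} has remained the best quantitative guarantee for UOS that is uniform over signals, deletions, and noise.

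\subsection{Contribution}
Our main result, Theorem \ref{thm:main}, replaces $\kappa+h(\theta)+1/s$ in \eqref{old} by
\begin{align}\label{Psi}
\Psi=\kappa+\begin{cases}
\dfrac{h(\theta)}{\log(1+s\,h(\theta))}, & 1\le s<\theta^{-3},\\[3mm]
\min\Big\{\theta,\ \dfrac{h(\kappa)}{\log\big(1+h(\kappa)(s/\theta^2)^{1/5}\big)}\Big\}, & s\ge\theta^{-3},
\end{cases}
\end{align}
and shows that no decoder does better by more than a constant factor. It holds for $k\ge2$ and $m\ge2k+\beta n$, with any fixed $\beta>0$, so any fixed deletion fraction below one is allowed. We always have $\Psi\le\kappa+h(\theta)+1/s$, and the gain can be polynomial in $n$. For example, if $\theta$ is fixed, $k\le\sqrt n$, and $s=n$, then \eqref{old} gives a constant, whereas $\Psi$ has order $n^{-1/5}$.

For the signal alone, there is no error floor. Theorem \ref{thm:up} gives, for all $n>m\ge2k$,
\begin{align}\label{omega}
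\|\widehat\y-\y\|\le\Big(\frac{Cn}{m}\Big)^{\omega}\frac{\|\w\|}{\sqrt m},\qquad \omega:=\frac{2m}{m-2k+1}.
\end{align}
Theorem \ref{thm:low} shows that this is optimal for Gaussian matrices, apart from the value of $C$. It also shows that the condition $m\ge2k+\beta n$ is necessary for bounded noise amplification.

As in \cite{HC}, our upper bounds use a union bound over pairs of selections. We replace two-sided concentration by a small-ball estimate that holds at all scales. Exposing one fresh row at a time is the real analogue of the random coding argument in \cite{CGHL}, and our split according to the number of mismatched rows parallels the case analysis in \cite{UHV}. The converses use the second moment method, in a form familiar from symmetric perceptron models \cite{APZ}.

\subsection{Notation}
Vectors and matrices are set in boldface, and $[n]=\{1,\dots,n\}$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_{\sf F}$ for the Frobenius norm. Logarithms are natural. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute unless a dependence is stated. The uniform probability measure on a unit sphere is denoted by $\sigma$. In $\R^K$, a cap of Euclidean radius $u\le1$ has $\sigma$-measure at least $c^Ku^{K-1}$.

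\section{Statement of the Problem}
\subsection{Basic Setup}
Throughout, $\B$ has i.i.d. ${\sf N}(0,1)$ entries and rows $\bb_1,\dots,\bb_n$, and $d=n-m\ge1$. An ordered selection $\bS$ is specified by the indices $r_1<\dots<r_m$ that it keeps. For two selections, let $t(\bS,\bS')$ be the number of $j$ with $r_j\ne r'_j$. For $\bH=\y^{\sf T}\otimes\bS$, $\bH'={\y'}^{\sf T}\otimes\bS'$, and $t=t(\bS,\bS')$, summing over rows gives
\begin{align}\label{metric}
\|\bH\|_{\sf F}^2=m\|\y\|^2,\qquad
\|\bH-\bH'\|_{\sf F}^2=(m-t)\|\y-\y'\|^2+t\big(\|\y\|^2+\|\y'\|^2\big).
\end{align}
The least-squares estimate $(\widehat\y,\widehat\bS)$ is any minimizer of $\|\x-\bS'\B\y'\|$ over $\y'\in\R^k$ and ordered selections $\bS'$. The true pair has residual $\|\w\|$, so
\begin{align}\label{basic}
\|\bS\B\y-\widehat\bS\B\widehat\y\|\le2\|\w\|.
\end{align}

\subsection{Performance Measures}
Both quantities below are functions of $\B$. The adversary acts after seeing $\B$.

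\begin{definition}[Noise amplification]
$\Gamma$ is the infimum of all $A$ for which some decoder $\x\mapsto\widetilde\y$ satisfies $\|\widetilde\y-\y\|\le A\|\w\|/\sqrt m$ for all $\y,\bS,\w$ in \eqref{model}. \hfill$\lozenge$
\end{definition}

\begin{definition}[Joint risk]
A pair $(\y,\bS)$ with $\y\ne0$ is \textit{$s$-consistent} with $\x$ if $\|\x-\bS\B\y\|^2\le\|\bS\B\y\|^2/s$. The risk of a decoder $\x\mapsto\widetilde\bH$ is the supremum of $\|\widetilde\bH-\bH\|_{\sf F}^2/\|\bH\|_{\sf F}^2$ over all $\x$ and all pairs $s$-consistent with $\x$. We write $R_{\rm LS}(s)$ for the risk of $\widehat\bH=\widehat\y^{\sf T}\otimes\widehat\bS$. We write $R^*(s)$ for the infimum of the risk over all decoders, including those that know $s$. \hfill$\lozenge$
\end{definition}

\section{Stable Recovery of the Signal}
\subsection{Basic Setup}
Two-sided concentration fails for selections that differ in only a few rows \cite[Example 1]{HC}. We therefore work with the following one-sided quantity.

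\begin{definition}[Lower isometry constant]
For a subspace $\mathcal Y\subseteq\R^k$, let
\[
\gamma_{\mathcal Y}=\inf\frac{\|\bS\B\y-\bS'\B\y'\|}{\sqrt m\,\|\y-\y'\|},
\]
where the infimum is over $\y\in\mathcal Y$, $\y'\in\R^k\setminus\{\y\}$, and ordered selections $\bS,\bS'$. We write $\gamma=\gamma_{\R^k}$. \hfill$\lozenge$
\end{definition}

By \eqref{basic}, we have $\Gamma\le2/\gamma$. Conversely, give a decoder with constant $A$ the midpoint of $\bS\B\y$ and $\bS'\B\y'$. The triangle inequality yields $\|\y-\y'\|\le A\|\bS\B\y-\bS'\B\y'\|/\sqrt m$. Hence
\begin{align}\label{sandwich}
1/\gamma\le\Gamma\le2/\gamma .
\end{align}

An \textit{alignment} of length $N$ is a list of pairs $(r_j,r'_j)\in[n]^2$, $j\in[N]$, that is strictly increasing in each coordinate. A pair is \textit{matched} if $r_j=r'_j$ and \textit{mismatched} otherwise. The residual $\e(\y,\y')\in\R^N$ of the alignment has entries
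\[
e_j=\inp{\bb_{r_j}}{\y}-\inp{\bb_{r'_j}}{\y'} .
\]
Two selections define an alignment of length $m$ with residual $\bS\B\y-\bS'\B\y'$.

\subsection{Small-Ball Estimates for One Alignment}
The next lemma carries a power of the operator norm inside the expectation. This avoids a logarithmic loss when $n/m$ is large.

\begin{lemma}\label{lem:sb}
Fix an alignment of length $N\ge k$ with $t$ mismatched pairs. Let $\G$ consist of the distinct rows of $\B$ that occur in it, and put $L=1+\|\G\|/\sqrt N$. For fixed $\y\ne\y'$ and $\epsilon>0$,
\[
\E\big[L^N\,{\bf 1}\{\|\e(\y,\y')\|\le\epsilon\sqrt N\}\big]\le\frac{(C\epsilon)^N}{\|\y-\y'\|^{N-t}\max\{\|\y\|,\|\y'\|\}^{t}} .
\]
\end{lemma}
\begin{IEEEproof}
By symmetry, assume $\|\y\|\ge\|\y'\|$. We first omit the weight $L^N$ and allow i.i.d. rows with any law ${\sf N}(0,\Sigma)$, $\Sigma\succeq{\bf I}$. List the matched indices $j$ first. Then list those with $r_j>r'_j$ in increasing order, and finally those with $r_j<r'_j$ in decreasing order.

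The row $\bb_{r_j}$ occurs in an entry $e_i$ with $i\ne j$ only if $r'_i=r_j$. This is impossible for a matched $j$. If $r_j>r'_j$, it forces $i>j$ and hence $r_i>r'_i$. If $r_j<r'_j$, it forces $i<j$ and hence $r_i<r'_i$. In both cases, $i$ is listed after $j$. The entries listed before $e_j$ are thus functions of the rows other than $\bb_{r_j}$. Given those rows, $e_j$ is Gaussian. Its standard deviation is at least $\|\y-\y'\|$ if $j$ is matched, and at least $\|\y\|$ otherwise. We multiply the resulting bounds on the conditional densities. Since a ball of radius $\epsilon\sqrt N$ in $\R^N$ has volume at most $(\sqrt{2\pi e}\,\epsilon)^N$, we obtain
\begin{align}\label{sb}
\bP\big[\|\e(\y,\y')\|\le\epsilon\sqrt N\big]\le(\sqrt e\,\epsilon)^N\|\y-\y'\|^{t-N}\|\y\|^{-t}.
\end{align}

Now take a $\frac12$-net $\mathcal N$ of the unit sphere of $\R^k$ with at most $5^k$ points. Then $\|\G\|\le2\max_{\g\in\mathcal N}\|\G\g\|$, and
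\[
L^N\le e^{\sqrt N\|\G\|}\le e^{4N}\sum_{\g\in\mathcal N}e^{\|\G\g\|^2/4}.
\]
Multiplying the ${\sf N}(0,{\bf I})$ density of a row $\bb$ by $2^{-1/2}e^{\inp{\bb}{\g}^2/4}$ gives the ${\sf N}(0,{\bf I}+\g\g^{\sf T})$ density, to which \eqref{sb} applies. As $\G$ has at most $2N$ rows, the weighted expectation is at most $e^{4N}5^k2^N$ times the right side of \eqref{sb}.
\end{IEEEproof}

\begin{proposition}\label{prop:one}
Fix an alignment of length $N$ and let $0<\epsilon\le1$.

\noindent$(i)$ Let $\mathcal Y$ be a fixed subspace of dimension $\ell\ge1$, and let $N\ge k+\ell$. The probability that $\|\e(\y,\y')\|\le\epsilon\sqrt N\|\y-\y'\|$ for some $\y\in\mathcal Y$ and $\y'\ne\y$ is at most $C^N\epsilon^{N-k-\ell+1}$.

\noindent$(ii)$ Suppose that all pairs are mismatched and $N\ge2k$. The probability that $\|\e(\y,\y')\|\le\epsilon\sqrt N$ for some unit vector $(\y,\y')\in\R^{2k}$ is at most $C^N\epsilon^{N-2k+1}$. \hfill$\square$
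\end{proposition}
\begin{IEEEproof}
We use the bound $\|\e(\y,\y')-\e(\widetilde\y,\widetilde\y')\|\le L\sqrt N(\|\y-\widetilde\y\|+\|\y'-\widetilde\y'\|)$.

For $(i)$, call the event $\mathcal E$, and scale so that $\bu=\y-\y'$ is a unit vector. Let $t$ be the number of mismatched pairs. Suppose first that $t>\ell$. Let $\lambda$ be Lebesgue measure on $\mathcal Y$, normalized so that the unit ball has mass one. Moving each of $\y$ and $\bu$ by at most $\epsilon/L$ changes the residual by at most $3\epsilon\sqrt N$. Therefore,
\[
c^k(\epsilon/L)^{k+\ell-1}\,{\bf 1}_{\mathcal E}\le\iint{\bf 1}\big\{\|\e(\y,\y-\bu)\|\le4\epsilon\sqrt N\big\}\,d\lambda(\y)\,d\sigma(\bu).
\]
We have $L^{k+\ell-1}\le L^N$ and $\max\{\|\y\|,\|\y-\bu\|\}\ge\frac12$. Lemma \ref{lem:sb} thus gives
\[
\bP[\mathcal E]\le C^N\epsilon^{N-k-\ell+1}\int\max\{\|\y\|,\tfrac12\}^{-t}\,d\lambda(\y).
\]
The integral equals $2^{t-\ell}t/(t-\ell)\le N2^N$, which proves the claim in this case.

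If $t\le\ell$, keep only $N'=N-\ell$ matched pairs. Then $N'\ge k$ and $N'\ge N/2$. The residual of this shorter alignment depends only on $\bu$. Let $L'$ be its weight. On $\mathcal E$, the residual has norm at most $3\epsilon\sqrt{N'}$ on a cap of radius $\epsilon/L'$. Integrating over $\bu$ alone gives $\bP[\mathcal E]\le C^{N'}\epsilon^{N'-k+1}$, which has the required exponent.

For $(ii)$, the event implies $\|\e\|\le3\epsilon\sqrt N$ on a cap of radius $\epsilon/L$ of the unit sphere of $\R^{2k}$. This cap has measure at least $c^{2k}(\epsilon/L)^{2k-1}$. Integrate over the sphere and apply Lemma \ref{lem:sb} with $t=N$ and $\max\{\|\y\|,\|\y'\|\}\ge2^{-1/2}$.
\end{IEEEproof}

\subsection{Guarantee for Signal Recovery}
\begin{theorem}\label{thm:up}
Let $\mathcal Y\subseteq\R^k$ be a fixed subspace of dimension $\ell\ge1$, and let $m\ge k+\ell$. With probability at least $1-e^{-m}$, we have $\gamma_{\mathcal Y}\ge(cm/n)^{2m/(m-k-\ell+1)}$. On this event, for all $\y\in\mathcal Y$, all $\bS$, and all $\w$,
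\[
\|\widehat\y-\y\|\le2\Big(\frac{n}{cm}\Big)^{2m/(m-k-\ell+1)}\frac{\|\w\|}{\sqrt m}.
\]
\end{theorem}
\begin{IEEEproof}
There are $\binom nm^2\le(en/m)^{2m}$ pairs of selections. Apply Proposition \ref{prop:one}$(i)$ to each, with $\epsilon=(cm/n)^{2m/(m-k-\ell+1)}$. The total failure probability is at most $(Ce^2c^2)^m\le e^{-m}$ for small $c$. The error bound follows from \eqref{basic}.
\end{IEEEproof}

Taking $\mathcal Y=\R^k$ gives \eqref{omega}. The decoder does not use $\mathcal Y$. Hence the case $\ell=1$ covers any signal chosen independently of $\B$, with $m\ge k+1$ and exponent $2m/(m-k)$.

\subsection{Optimality of the Guarantee}
For the converses, we need alignments with unusually small residuals. Fix $M$ disjoint intervals of $[n]$, called \textit{cells}, each with $2q$ indices. A \textit{link} is a pair $(i,i')$ with $i$ in the left half and $i'$ in the right half of one cell. Links from distinct cells form an alignment in which every pair is mismatched. Consider the following sets of unit vectors in $\R^{2k}$:
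\begin{align*}
\mathcal V_1&=\big\{(\y,\y'):\|\y\|^2+\|\y'\|^2=1,\ \tfrac14\le\|\y\|^2\le\tfrac34,\ \inp{\y}{\y'}\le0\big\},\\
\mathcal V_2&=\big\{(\y,\y):\|\y\|^2=\tfrac12\big\}.
\end{align*}

\begin{proposition}\label{prop:col}
For every $\delta\in(0,1)$, there is a positive integer $D=D(\delta)$ with the following property. Let $(\mathcal V,K)$ be $(\mathcal V_1,2k)$ or $(\mathcal V_2,k)$, let $N\ge K$, and let $M\ge DN$. With probability at least $1-\delta$, there are $(\y,\y')\in\mathcal V$ and $N$ links in distinct cells, each satisfying
\[
|\inp{\bb_i}{\y}-\inp{\bb_{i'}}{\y'}|\le\Big(\frac{DN}{Mq^2}\Big)^{N/(N-K+1)} .
\]
\end{proposition}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\begin{theorem}\label{thm:low}
For every $\delta\in(0,1)$, there is $c_\delta>0$ such that, for all $n>m\ge2k$, with probability at least $1-\delta$,
\[
\Gamma\ge\max\big\{(c_\delta n/m)^{\omega},\ c_\delta\sqrt\omega\big\}.
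\]
If $m<2k$ and $m<n$, then $\Gamma=\infty$ almost surely. \hfill$\square$
\end{theorem}
\begin{IEEEproof}
By \eqref{sandwich}, it suffices to bound $\gamma$ from above. If $m<k$, then $\bS\B$ has a kernel and $\gamma=0$. Otherwise, let $\bS$ keep $[m+1]\setminus\{k+1\}$ and let $\bS'$ keep $[m+1]\setminus\{1\}$. With $\y'=\y-\bu$, the first $k$ residual entries are $\inp{\bb_j-\bb_{j+1}}{\y}+\inp{\bb_{j+1}}{\bu}$. The $k$ differences are almost surely linearly independent, so for each $\bu$ some $\y$ makes these entries vanish. The remaining entries form $\B'\bu$, where $\B'$ is an $(m-k)\times k$ Gaussian matrix.

If $m<2k$, then $\B'$ has a kernel and $\gamma=0$. If $m\ge2k$, then $\sqrt m\,\gamma$ is at most the distance from the first column of $\B'$ to the span of the others. Its square has mean $m-2k+1$. Thus $\E[\gamma^2]\le2/\omega$, and Markov's inequality gives $\Gamma\ge\frac12\sqrt{\delta\omega}$ with probability at least $1-\delta/2$.

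Let $D=D(\delta/2)$. If $n<2Dm$, this bound already exceeds $(c_\delta n/m)^\omega$ for small $c_\delta$. If $n\ge2Dm$, apply Proposition \ref{prop:col} to $\mathcal V_1$ with $N=m$, $M=Dm$, and $q=\lfloor n/(2Dm)\rfloor$. On $\mathcal V_1$ we have $\|\y-\y'\|\ge1$. Hence $\gamma\le q^{-\omega}\le(4Dm/n)^\omega$ with probability at least $1-\delta/2$.
\end{IEEEproof}

\begin{remark}\label{rem:range}
For $m\ge(2+\epsilon)k$, Theorems \ref{thm:up} and \ref{thm:low} determine $\Gamma$ within a factor that depends only on $\epsilon$ and $\delta$, however large $n$ is. They also show that, as $m\to\infty$ with $n>m$, $\Gamma$ stays bounded in probability if and only if $\liminf(m-2k)/n>0$. \hfill$\lozenge$
\end{remark}

\section{Joint Recovery of the Signal and the Labels}
\subsection{Basic Setup}
We now work in the range identified in Remark \ref{rem:range}. Fix $\beta\in(0,1)$ and assume
\begin{align}\label{range}
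k\ge2,\qquad 2k+\beta n\le m<n,\qquad s\ge1 .
\end{align}
Then $m/n\ge\beta$ and $\omega\le2/\beta$. Recall that $\bP[\|\B\|>\sqrt n+\sqrt k+u]\le e^{-u^2/2}$ for $u\ge0$ \cite[Theorem II.13]{DS}. Together with Theorem \ref{thm:up}, this gives a constant $c_0=c_0(\beta)>0$ and an event $\mathcal G$ of probability at least $1-e^{-m}-e^{-n/2}$ on which
\begin{align}\label{good}
\|\B\|\le3\sqrt n,\qquad\|\bS\B\y-\bS'\B\y'\|^2\ge c_0n\|\y-\y'\|^2\quad\text{for all }\y,\y',\bS,\bS'.
\end{align}

For $a,b>0$, put $\Lambda=\Lambda(a,b)=a/\log(1+a/b)$. The elementary bounds $\sqrt{1+u}\le u/\log(1+u)\le1+u$ imply
\begin{align}\label{lam}
b\le\Lambda\le a+b,\qquad a/2\le\Lambda\log(\Lambda/b)\le a .
\end{align}
Define
\[
\tau_0=(\theta^2/s)^{1/5},\qquad\Lambda_1=\Lambda(h(\theta),1/s),\qquad\Lambda_2=\Lambda(h(\kappa),\tau_0).
\]
Then \eqref{Psi} reads $\Psi=\kappa+\Lambda_1$ for $s<\theta^{-3}$, and $\Psi=\kappa+\min\{\theta,\Lambda_2\}$ for $s\ge\theta^{-3}$. In the second case, both $\theta$ and $\tau_0$ are at least $s^{-1/3}$. Hence $\Psi\ge1/s$ in both cases.

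\subsection{Upper Bound on the Number of Wrong Labels}
\begin{proposition}\label{prop:few}
For every $\delta\in(0,1)$, there is $A=A(\delta)$ such that the following holds with probability at least $1-\delta^k$. If $(\y,\y')\ne0$ and
\[
\|\bS\B\y-\bS'\B\y'\|^2\le\frac{36n}{s}\big(\|\y\|^2+\|\y'\|^2\big),
\]
then $t(\bS,\bS')<An\Psi$. \hfill$\square$
\end{proposition}
\begin{IEEEproof}
Let $A\ge36$, $t=\lceil An\Psi\rceil$, and $\tau=t/n$. Then $t\ge4k$ and $s\tau\ge A$. We may assume $t\le m$. Given selections with at least $t$ mismatches, record only their first $t$ mismatched pairs $(r_j,r'_j)$, without the positions $j$. Let $W$ be the number of alignments that arise in this way. Proposition \ref{prop:one}$(ii)$, with $\epsilon=6/\sqrt{s\tau}\le1$, bounds the failure probability by
\begin{align}\label{fail}
P:=W\,C^t(s\tau)^{-(t-2k)/2}.
\end{align}

We count these alignments in two ways. First, $W\le\binom nd^2\le e^{2nh(\theta)}$. Second, there are at most $\binom nt$ choices for the recorded indices $r_j$. Both $r_j-j$ and $r'_j-j$ are nondecreasing with values in $[0,d]$. So the sequence of recorded offsets $r'_j-r_j$, started from $0$, has total variation at most $2d$. There are at most $2^t\binom{2d+t}{t}$ such sequences. This gives
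\begin{align}\label{count}
W\le2^t\binom nt\binom{2d+t}{t}\le\Big(\frac{2e^2(2\theta+\tau)}{\tau^2}\Big)^t .
\end{align}

\textit{First case: $s<\theta^{-3}$ or $\Psi\ge\theta$.} For $s\ge\theta^{-3}$, we have $\Lambda_1\le h(\theta)/\log(1+\theta^{-2})\le2\theta$. Thus $\Lambda_1\le2\Psi$ throughout this case, and $\tau\ge A\Lambda_1/2$. By \eqref{lam},
\[
t\log(s\tau)\ge t\log(A/2)+t\log(s\Lambda_1)\ge t\log(A/2)+Anh(\theta)/4 .
\]
Using the first count and $t-2k\ge t/2$, we get
\[
\log P\le(2-A/16)\,nh(\theta)+t\big(\log C-\tfrac14\log(A/2)\big).
\]

\textit{Second case: $s\ge\theta^{-3}$ and $\Psi<\theta$.} Here $\Psi=\kappa+\Lambda_2$ and $\tau\le A\Psi+1/n\le2A\theta$. Insert \eqref{count} and the identity $s\tau=(\theta/\tau^2)^2(\tau/\tau_0)^5$ into \eqref{fail}. Since $\tau\ge\tau_0$ and $t\ge4k$,
\[
P\le(CA)^t(\theta/\tau^2)^{2k}(\tau/\tau_0)^{-5t/4}.
\]
As $\tau\ge\kappa$, the middle factor is at most $\kappa^{-4k}\le e^{4nh(\kappa)}$. As $\tau\ge A\Lambda_2$, \eqref{lam} bounds the last factor by $A^{-5t/4}(\Lambda_2/\tau_0)^{-t}\le A^{-5t/4}e^{-Anh(\kappa)/2}$.

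In both cases, $P\le(CA^{-1/4})^t$. This is at most $\delta^t\le\delta^k$ for large $A$.
\end{IEEEproof}

\subsection{Lower Bound for All Decoders}
\begin{lemma}\label{lem:two}
Assume $\mathcal G$. Suppose that an alignment of $t\le m$ pairs, all mismatched, and a unit vector $\y$ satisfy $\|\e(\y,\y)\|^2\le c_0n/s$. Suppose also that the closed intervals with endpoints $r_j,r'_j$ together cover at most $t+d$ indices. Then $R^*(s)\ge t/(2n)$. \hfill$\square$
\end{lemma}
\begin{IEEEproof}
At least $m-t$ indices $i$ are uncovered. Inserting $m-t$ of the pairs $(i,i)$ gives an alignment of length $m$, that is, two selections with $t(\bS,\bS')=t$. Their outputs on $\y$ are at distance $\|\e(\y,\y)\|$. By \eqref{good}, $\|\bS'\B\y\|^2\ge c_0n$. Hence both $(\y,\bS)$ and $(\y,\bS')$ are $s$-consistent with $\x=\bS\B\y$. By \eqref{metric}, the corresponding matrices have norm $\sqrt m$ and are at distance $\sqrt{2t}$. Every estimate is at least half that distance from one of them.
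\end{IEEEproof}

\begin{proposition}\label{prop:many}
For every $\beta,\delta\in(0,1)$, there are $c>0$ and $n_0$ such that, under \eqref{range} and $n\ge n_0$, we have $R^*(s)\ge c\Psi$ with probability at least $1-\delta$. \hfill$\square$
\end{proposition}
\begin{IEEEproof}
We work on $\mathcal G$, which fails with probability at most $\delta/3$ for large $n$. Below, $a>0$ is a sufficiently small constant, and both $a$ and $c$ depend only on $\beta,\delta$. In particular, $a\le\beta$.

\textit{Step 1: the terms $\kappa$ and $1/s$.} Choose a unit vector $\y$ orthogonal to $\bb_j-\bb_{j+1}$ for all $j<k$. Lemma \ref{lem:two}, applied to the pairs $(j,j+1)$ with $j<k$, gives $R^*(s)\ge(k-1)/(2n)\ge\kappa/4$. Next, $(\y,\bS)$ and $((1+s^{-1/2})\y,\bS)$ are both $s$-consistent with $\bS\B\y$. Their matrices are at distance $s^{-1/2}\|\bH\|_{\sf F}$, and their norms sum to at most $3\|\bH\|_{\sf F}$. Hence $R^*(s)\ge1/(9s)$.

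\textit{Step 2: the range $s\ge\theta^{-3}$.} Put $t=\lfloor an\min\{\theta,\Lambda_2\}\rfloor$ and $\tau=t/n$. If $t<k$, then $\min\{\theta,\Lambda_2\}\le\kappa/a$, and Step 1 suffices. So assume $t\ge k$. Let
\[
D=D(\delta/3),\qquad q=\lfloor d/(2Dt)\rfloor,\qquad M=\lfloor n/(2q)\rfloor,\qquad C_1=16D^2 .
\]
For $a\le1/C_1$, we have $q\ge1$, $M\ge Dt$, and
\[
\frac{Dt}{Mq^2}\le\frac{4Dt}{nq}\le\frac{C_1\tau^2}{\theta}\le\tau\le1 .
\]
Apply Proposition \ref{prop:col} to $\mathcal V_2$ with $N=t$, and rescale its vector $\y$ to unit norm. The resulting links cover at most $2qt\le d$ indices. Since $2t/(t-k+1)\ge2+k/t$, their residual satisfies
\begin{align}\label{cost}
\frac sn\|\e(\y,\y)\|^2\le2s\tau\Big(\frac{C_1\tau^2}{\theta}\Big)^2\tau^{\kappa/\tau}=2C_1^2(\tau/\tau_0)^5\,\tau^{\kappa/\tau}.
\end{align}
We have $h(\kappa)/\tau=(\kappa/\tau)\log(1/\tau)+h(\kappa/\tau)$ and $h(\kappa/\tau)\le1$. From $\tau\le a\Lambda_2$ and \eqref{lam}, it follows that
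\[
\log\frac{\tau}{\tau_0}\le\log a+\frac{h(\kappa)}{\Lambda_2}\le\log a+\frac{a\,h(\kappa)}{\tau}\le\log a+a+\frac{a\kappa}{\tau}\log\frac1\tau .
\]
For $a\le\frac15$, the right side of \eqref{cost} is therefore at most $2eC_1^2a^5$, which is at most $c_0$ for small $a$. Lemma \ref{lem:two} gives $R^*(s)\ge\frac a4\min\{\theta,\Lambda_2\}$. With Step 1, this proves the claim in this range.

\textit{Step 3: the range $s<\theta^{-3}$.} At SNR $\theta^{-3}$, we have $\Lambda_2\ge\tau_0=\theta$. Since $R^*$ is nonincreasing, Step 2 at that SNR gives $R^*(s)\ge c\theta$. By this and Step 1, we may assume $\Lambda_1\ge\theta$ and $s\Lambda_1\ge400$. Put
\[
g=\lfloor\Lambda_1/\theta\rfloor\ge1,\qquad\epsilon=20/\sqrt{s\Lambda_1}\le1 .
\]
By \eqref{lam}, we have $\Lambda_1\le h(\theta)\le1$ and $g\log(s\Lambda_1)\le\log(e/\theta)$. In particular, $g\le\log(e/\theta)\le\log(en)$.

Fix a unit vector $\y$, so that $\B\y$ has i.i.d. standard Gaussian entries. Divide it into $\lfloor n/(g+1)\rfloor\ge n/(4g)$ disjoint windows of $g+1$ consecutive entries. Call a window \textit{flat} if its first entry lies in $[-1,1]$ and all other entries are within $\epsilon$ of the first. The Gaussian density exceeds $1/20$ on $[-2,2]$. So a window is flat with probability at least
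\[
\tfrac12(\epsilon/10)^g\ge(s\Lambda_1)^{-g/2}\ge\sqrt{\theta/e}.
\]
The number of flat windows is binomial, with mean at least
\[
\frac{n\sqrt{\theta/e}}{4\log(e/\theta)}\ge\max\Big\{\frac d8,\ \frac{\sqrt{n/e}}{4\log(en)}\Big\}.
\]
Here we used $\sqrt u/\log u\ge e/2$ at $u=e/\theta$, and $\theta\ge1/n$. By Chebyshev's inequality, for large $n$ there are at least $\lceil d/16\rceil$ flat windows with probability at least $1-\delta/3$.

Take $\lceil d/16\rceil\le d$ of them. They contain at least $gd/16\ge n\Lambda_1/32$ pairs $(i,i+1)$. Keep the first $t=\lfloor an\Lambda_1\rfloor$ of these pairs, where $a\le1/32$. If $t=0$, Step 1 suffices. Otherwise, they form an alignment that covers at most $t+d$ indices, and
\[
\|\e(\y,\y)\|^2\le4t\epsilon^2\le1600\,an/s\le c_0n/s .
\]
Lemma \ref{lem:two} gives $R^*(s)\ge a\Lambda_1/4$. Together with Step 1, this yields $R^*(s)\ge c\Psi$.
\end{IEEEproof}

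\subsection{The Minimax Error}
\begin{theorem}[Main result]\label{thm:main}
For every $\beta,\delta\in(0,1)$, there are $c,C>0$ and $n_0$ with the following property. Let $n\ge n_0$, $k\ge2$, $2k+\beta n\le m<n$, and $s\ge1$, and let $\Psi$ be as in \eqref{Psi}. With probability at least $1-\delta$ over $\B$,
\[
c\,\Psi\le R^*(s)\le R_{\rm LS}(s)\le C\,\Psi .
\]
On the same event, $\|\widehat\y-\y\|^2\le C\|\y\|^2/s$ for every $\x$ and every pair $(\y,\bS)$ that is $s$-consistent with $\x$. \hfill$\square$
\end{theorem}
\begin{IEEEproof}
Intersect $\mathcal G$ with the events of Propositions \ref{prop:few} and \ref{prop:many}, each taken with $\delta/3$. Only the upper bounds remain to be shown. For an $s$-consistent pair, \eqref{basic} and \eqref{good} give
\[
c_0n\|\widehat\y-\y\|^2\le\|\bS\B\y-\widehat\bS\B\widehat\y\|^2\le36n\|\y\|^2/s .
\]
This proves the last assertion, and it implies $\|\widehat\y\|\le C\|\y\|$. It also lets us apply Proposition \ref{prop:few}, so $t(\bS,\widehat\bS)<An\Psi\le Am\Psi/\beta$. Now \eqref{metric} yields $R_{\rm LS}(s)\le C(1/s+\Psi)$, and $1/s\le\Psi$.
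\end{IEEEproof}

\begin{remark}\label{rem:feas}
The upper bounds use the least-squares property only through \eqref{basic}. They therefore hold, with constants that also depend on $\eta$, for any estimate whose residual is at most $\eta\|\w\|$. This is the feasibility condition considered in \cite{HC}. \hfill$\lozenge$
\end{remark}

\section{Discussion and Further Remarks}
Theorem \ref{thm:main} shows which parts of \eqref{old} are intrinsic. The term $\kappa$ is unavoidable for the joint error, although it concerns the labels only. The term $h(\theta)$ is not an error floor, since $\Psi\to\kappa$ as $s\to\infty$. When $s\ge\theta^{-3}$ and $h(\kappa)\le\tau_0$, \eqref{lam} gives $\tau_0\le\Psi\le3\tau_0$. The optimal relative error in $\bH$ then has order $\theta^{1/5}s^{-1/10}$.

This exponent has a simple interpretation. An adversary who wants $t$ wrong labels can spend $d/t$ deletions on each. About $nd/t$ pairs of measurements are that close in position, and the $t$ closest in value differ by about $t^2/(nd)$. Hiding these differences takes noise energy $t^5/(nd)^2$. This equals the budget $n/s$ at $t=n\tau_0$.

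Several questions remain open. We have not optimized numerical constants, and the bounds of Theorems \ref{thm:up} and \ref{thm:low} can differ by a factor exponential in $\omega$ when $m-2k=o(m)$. Our converses cover all decoders but only Gaussian matrices, so designed matrices may do better. Finally, like the main theorem of \cite{HC}, our results concern accuracy and not running time. By Remark \ref{rem:feas}, they apply to the output of the Alternating Minimization algorithm of \cite{HC} whenever its residual is comparable to the noise. We do not prove that the algorithm reaches such a point.

\section{Conclusion}
We determined the worst-case accuracy of recovery from Gaussian unlabeled ordered samples. The signal can be recovered with no error floor whenever $m\ge2k$, with optimal noise amplification $(\Theta(n/m))^{2m/(m-2k+1)}$. Where this amplification is bounded and $k\ge2$, the minimax joint risk has order $\Psi$. Least squares attains both rates without knowing the noise level.

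\appendices
\section{Proof of Proposition \ref{prop:col}}
\subsection{Reduction and Pair Correlations}
It suffices to treat $\delta=\frac12$. For general $\delta$, use $J=\lceil\log_2(1/\delta)\rceil$ disjoint families of $\lfloor M/J\rfloor$ cells, which are independent, and take $D(\delta)=2JD(\frac12)$.

Form $6N$ disjoint \textit{blocks} of $\lfloor M/(6N)\rfloor$ cells. Each block contains
\[
Q=\lfloor M/(6N)\rfloor q^2\ge Mq^2/(12N)\ge D/12
\]
links. Thus $Q\ge q^2$, and by choosing $D$ large we may assume that $Q$ exceeds any given absolute constant. Put $\alpha=N/(N-K+1)\ge1$. It is enough to find one vector in $\mathcal V$ and links in $N$ distinct blocks whose residuals are at most $(C/Q)^\alpha$ in absolute value.

Let $p\in(0,\frac12]$, and define $\epsilon_p$ by $\bP[|Z|\le\epsilon_p]=p$ for $Z\sim{\sf N}(0,1)$. Then $\epsilon_p\le2p$. For $\bv=(\y,\y')\in\mathcal V$, the residual of each link is standard Gaussian. Let $F_j(\bv)$ be the number of links in block $j$ with residual in $[-\epsilon_p,\epsilon_p]$, divided by $pQ$. The random functions $F_j$ are i.i.d., and $\E[F_j(\bv)]=1$.

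For jointly Gaussian standard variables $Z,Z'$ with correlation $\rho$,
\begin{align}\label{biv}
p^{-2}\,\bP\big[|Z|\le\epsilon_p,\ |Z'|\le\epsilon_p\big]\le1/\max\{\sqrt{1-\rho^2},\,p\}.
\end{align}
Indeed, given $Z$, the second event has probability at most one. For $|\rho|<1$, centering its conditional law can only increase this probability, so it is also at most $\bP[|Z'|\le\epsilon_p/\sqrt{1-\rho^2}]\le p/\sqrt{1-\rho^2}$.

For $\bv,\widetilde\bv\in\mathcal V$, set
\[
\rho_1=\inp{\y}{\widetilde\y},\qquad\rho_2=\inp{\y'}{\widetilde\y'},\qquad\zeta=\sqrt{1-(\rho_1+\rho_2)^2}=\sqrt{1-\inp{\bv}{\widetilde\bv}^2}.
\]
Compare the residual of one link at $\bv$ with the residuals at $\widetilde\bv$ of the links in its block. The correlation is $\rho_1+\rho_2$ for the same link. It is $\rho_1$ for the $q-1$ links that share only its left index, and $\rho_2$ for the $q-1$ links that share only its right index. All other links are independent of it. We have $|\rho_1|,|\rho_2|\le\frac34$, and $(1-\rho^2)^{-1/2}\le1+\rho^2$ in this range. Using \eqref{biv} and $q/Q\le Q^{-1/2}$, we obtain
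\begin{align}\label{phi}
\phi(\bv,\widetilde\bv):=\E[F_j(\bv)F_j(\widetilde\bv)]\le1+\frac{\rho_1^2+\rho_2^2}{\sqrt Q}+\frac1Q\Big(\frac1{\max\{\zeta,p\}}-1\Big).
\end{align}

\subsection{First Case: $(K-1)\log Q\le20N$}
Fix any $\bv\in\mathcal V$ and take $p=1/Q$. By \eqref{phi}, $\E[F_j(\bv)^2]\le3$, so $\bP[F_j(\bv)>0]\ge\frac13$ by the Cauchy--Schwarz inequality. In independent trials with this success probability, the expected wait for $N$ successes is at most $3N$. By Markov's inequality, at least $N$ of the $6N$ blocks succeed with probability at least $\frac12$. Moreover, $Q^{\alpha-1}=Q^{\alpha(K-1)/N}\le e^{20\alpha}$. Hence $\epsilon_p\le2/Q\le(2e^{20}/Q)^\alpha$, as required.

\subsection{Second Case: $(K-1)\log Q>20N$}
Here $K\ge2$. Let $\sigma$ be uniform on the unit sphere of the $K$-dim span of $\mathcal V$, and let $\nu$ be $\sigma$ conditioned on $\mathcal V$. We claim that $\nu\le6\sigma$. For $\mathcal V_2$, the two measures coincide. For $\mathcal V_1$, the variable $\|\y\|^2$ has the ${\rm Beta}(k/2,k/2)$ law under $\sigma$. This law gives $[\frac14,\frac34]$ mass $\frac13$ if $k=1$, and at least $\frac12$ if $k\ge2$. The sign condition costs a factor of two, which proves the claim.

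Take $p=(72/Q)^\alpha$ and define
\[
X=\int\prod_{j=1}^NF_j(\bv)\,d\nu(\bv).
\]
Then $\E[X]=1$ and $\E[X^2]=\iint\phi^N\,d\nu\,d\nu$. We fix $\bv$ and split the integral over $\widetilde\bv$ into two regions.

If $\zeta\ge Q^{-1/2}$, then $1/\zeta-1\le(1-\zeta^2)/\zeta\le2\sqrt Q(\rho_1^2+\rho_2^2)$. By \eqref{phi}, we get $\phi^N\le e^{b(\rho_1^2+\rho_2^2)}$ with $b=3N/\sqrt Q$. Each $\rho_i$ is a linear form in $\widetilde\bv$ of norm at most one. Its even moments under $\sigma$ are therefore at most those of ${\sf N}(0,1/K)$. By the Cauchy--Schwarz inequality,
\[
\int e^{b(\rho_1^2+\rho_2^2)}\,d\sigma\le(1-4b/K)^{-1/2},
\]
where $4b/K\le(\log Q)/\sqrt Q$ by the case assumption. For large $Q$, this region contributes at most
\[
1+\int\big(e^{b(\rho_1^2+\rho_2^2)}-1\big)\,d\nu\le1+6\big((1-4b/K)^{-1/2}-1\big)\le\tfrac43 .
\]

If $\zeta<Q^{-1/2}$, we use $\phi\le2+1/(Q\max\{\zeta,p\})$, which gives
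\[
\phi^N\le4^N+(2/Q)^N\max\{\zeta,p\}^{-N}.
\]
Under $\sigma$, the density of $\zeta$ is proportional to $u^{K-2}(1-u^2)^{-1/2}$ on $(0,1)$. The second factor is increasing, so $\sigma[\zeta\le u]\le u^{K-1}$. The term $4^N$ thus contributes at most
\[
6\cdot4^NQ^{-(K-1)/2}\le6\cdot4^Ne^{-10N}\le\tfrac13 .
\]
For the other term, split according to $2^ip\le\max\{\zeta,p\}<2^{i+1}p$. Since $N\ge K$,
\[
\int\max\{\zeta,p\}^{-N}d\sigma\le\sum_{i\ge0}(2^{i+1}p)^{K-1}(2^ip)^{-N}\le2^Kp^{-(N-K+1)}=2^K(Q/72)^N .
\]
This term contributes at most $6(4/72)^N\le\frac13$.

Altogether, $\E[X^2]\le2$, and hence $\bP[X>0]\ge\frac12$. When $X>0$, some $\bv\in\mathcal V$ has a link in each of the first $N$ blocks whose residual is at most $\epsilon_p\le(144/Q)^\alpha$ in absolute value. This proves the proposition. \hfill$\blacksquare$

\end{document}
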